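# The Memory of Near-Optimal Linear Robust Filters: A Gap Between the Semi-Definite Bound and the Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract** When each noise vector of a linear system lies in its own ellipsoid, the best linear filter may depend on the entire output history. We ask how many real numbers a linear filter, designed offline, must store to stay within a factor $1+\varepsilon$ of that filter at all times. For arbitrary time-varying systems of fixed state dimension $r$ and a target of dimension $h$, we prove that this number is bounded independently of the horizon. Its size depends sharply on the performance measure. For the semi-definite programming bound on the worst case error it is $\varepsilon^{-\kappa}$ up to logarithmic factors, where $\kappa=(rh-1)/2-h(h-1)/4$. For the exact worst case error, with $h\ge2$ and $r\ge 2h$, its *logarithm* is $\varepsilon^{-2(h-1)/(h+2)}$ up to logarithmic factors. Thus two measures that differ by at most a factor $\sqrt{\pi/2}$ have polynomial and superpolynomial memory requirements, respectively.

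**Keywords** Robust Filtering · Semidefinite Programming · Filter Order · Zonoids

**Mathematics Subject Classification** 90C22 · 90C47 · 93C05 · 52A27

## 1 Introduction

A tracker has to run for a long time with limited storage, so it must decide what to forget. We study this decision for the system

$$x_t=F_tx_{t-1}+G_ta_t,\qquad y_t=H_tx_t+J_tv_t,\qquad t=1,\dots,T,\tag{1}$$

where $x_t\in\mathbb R^r$, the matrices are known, and the noise is adversarial subject to $\|a_t\|\le1$ and $\|v_t\|\le1$.

Classical set-valued estimators [3,15] summarize the past by one ellipsoid, and lose information at each step. Shtern and Ben-Tal [16] keep all the individual noise constraints, which they call *full recollection*. They pose the problem of finding the linear filter with the least worst case error. They then approximate it within a factor $\sqrt{\pi/2}$ by a semi-definite program (SDP), whose solution is their Greedy Affinely Adjustable Robust Filter (GAARF). Since this filter grows with time, they also propose a rolling window version and evaluate its loss experimentally. This leads to our question: *how much must a linear filter remember in order to perform almost as well as full recollection?*

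Exact optimality is known to be expensive. The exact uncertainty set can gain vertices as outputs arrive [11], and $\ell_1$-optimal controllers can have arbitrarily high order [8,13]. These results give no trade-off between order and accuracy. The closest such trade-off that we know concerns $\varepsilon$-kernels of point streams [1,6], for which space $O(\varepsilon^{-(r-1)/2}\log(1/\varepsilon))$ suffices [20]. That setting corresponds to a constant state, scalar measurements and scalar targets. The merge-and-reduce method [1,2] adapts to system (1), but its memory grows with $\log T$.

In this paper we remove the dependence on $T$, without assuming stability or observability, and we determine the dependence on $\varepsilon$. Matching the SDP bound takes memory polynomial in $1/\varepsilon$. Matching the exact optimum among linear filters can take memory exponential in a power of $1/\varepsilon$, already for $r=4$. The relaxation of [16] was introduced to make the design tractable, and it turns out to make the filter itself far smaller as well.

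Our upper bounds use the polytope approximation of [5,9] and the binary scheme of [2]. The decomposition of time by a rank was suggested by Simon's factorization forests [18]. The superpolynomial lower bound uses spherical harmonics, as in the study of zonoids in [4].

Sect. 2 states the results, and Sect. 3 expresses both performance measures through dual paths. Sect. 4 constructs the filters, and Sect. 5 proves the lower bounds. Two auxiliary lemmas are proved in the appendices.

A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Intervals of time consist of integers. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $r$.

## 2 Problem Formulation and Filter Memory

We assume that each $J_t$ is invertible and that $x_0=\sum_jG_0^ja_0^j$ with $\|a_0^j\|\le1$. The dimensions of the noise and output vectors are unrestricted.

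A *target* is a vector $Cx_t$ with $C\in\mathbb R^{h\times r}$. The error of a linear estimator $\sum_{s\le t}k_s'y_s$ has the form $\sum_iE_i\chi_i$, where the $\chi_i$ are the individual noise vectors. As in [16], we measure it by

$$\psi=\max_{\|\chi_i\|\le1}\Big\|\sum_iE_i\chi_i\Big\|,\qquad 
\psi_{SDP}^2=\max\{\operatorname{Tr}(E'EX):X\succeq0,\ \operatorname{Tr}X_{ii}\le1\ \forall i\},$$

where $E=[E_1,E_2,\dots]$. Let $\psi^*$ and $\psi^*_{SDP}$ be the minima over all linear estimators of the given target at the given time.

For $C=I$ these are the values of the optimal robust linear filter problem of [16] and of the GAARF. Indeed, the purified outputs used there are an invertible linear function of the outputs, so earlier gains do not restrict the current estimator.

**Definition 1** *A* memory of order $m$ *is a recursion*
$$\xi_0=0,\qquad \xi_t=A_t\xi_{t-1}+B_ty_t\in\mathbb R^m,$$
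*whose matrices may depend on the whole system but not on the outputs. It is* $\varepsilon$-accurate *for $\psi$ if, for every $t$ and every $C\in\mathbb R^{h\times r}$, some linear function of $\xi_t$ estimates $Cx_t$ with $\psi\le(1+\varepsilon)\psi^*$. Let $m(r,h,\varepsilon)$ be the least order that suffices for all systems of state dimension $r$ and all horizons. Define $m_{SDP}(r,h,\varepsilon)$ in the same way for $\psi_{SDP}$.*

As in [16], the design is offline. We count the numbers carried from step to step, and not the precomputed matrices. Put

$$\kappa=\frac{rh-1}{2}-\frac{h(h-1)}4,\qquad \alpha=\frac{2(h-1)}{h+2}.$$

**Theorem 1** *Let $r\ge2$ and $1\le h\le r$. As $\varepsilon\to0$,*
$$m_{SDP}(r,h,\varepsilon)=\Omega(\varepsilon^{-\kappa})\qquad\text{and}\qquad m_{SDP}(r,h,\varepsilon)=O\big(\varepsilon^{-\kappa}\log^{\kappa+1}(1/\varepsilon)\big).$$
*For $h=r$ the lower bound holds even if the only target is $C=I$.*

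**Theorem 2** *Let $2\le h\le r$. As $\varepsilon\to0$,*
$$\log m(r,h,\varepsilon)=O\big(\varepsilon^{-\alpha}\log(1/\varepsilon)\big).$$
*If $r\ge2h$, then*
$$\log m(r,h,\varepsilon)=\Omega\big((\varepsilon\log(1/\varepsilon))^{-\alpha}\big).$$
*This lower bound holds for one fixed target of rank $h$. It also holds, with the same $\alpha$, if the only target is $C=I$.*

For $h=1$ we have $\psi=\psi_{SDP}$ and $\kappa=(r-1)/2$. In that case linear estimators are minimax among all estimators [14].

For the whole state, $\kappa=(r-1)(r+2)/4$. When $r=4$, matching the GAARF therefore takes order $\varepsilon^{-9/2}$ up to logarithms. Matching the optimal linear filter can take order $\exp\big(\Omega((\varepsilon\log(1/\varepsilon))^{-1/2})\big)$.

## 3 Worst Case Error as a Path Cost

A *path* on $[a,b]$ is a sequence $z=(p_a,\dots,p_b;k_{a+1},\dots,k_b)$ of matrices with $h$ columns such that
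$$p_{t-1}=F_t'(p_t-H_t'k_t).$$
We call $p_b$ its *head* and the $k_t$ its *weights*. Paths form a linear space and can be multiplied on the right by matrices. Each column of a path is a one-column path.

For a path on $[0,t]$, system (1) gives
$$p_t'x_t-\sum_{s\le t}k_s'y_s=p_0'x_0+\sum_{s\le t}\big[(p_s-H_s'k_s)'G_sa_s-k_s'J_sv_s\big].$$
Thus paths with head $C'$ correspond to linear estimators of $Cx_t$. The blocks $E_i'$ are $(G_0^j)'p_0$, $G_s'(p_s-H_s'k_s)$ and $-J_s'k_s$. With $\Gamma(z)=\sum_i\|E_i'\|_F$ we have

$$\psi(z)=\max_{u\in\mathbb R^h,\ \|u\|=1}\Gamma(zu),\qquad \psi_{SDP}(z)=\max_{Y\in\mathbb R^{h\times h},\ \|Y\|_F=1}\Gamma(zY).\tag{2}$$

The first identity is immediate. For the second, factor $X=VV'$ with row blocks $V_i$. Then
$$\psi_{SDP}=\max_{\|V_i\|_F\le1}\Big\|\sum_iE_iV_i\Big\|_F=\max_{\|Y\|_F=1}\sum_i\|E_i'Y\|_F,$$
and the last sum depends only on $YY'$.

We use the standard description of the order of a time-varying system by ranks [7]. Let $\mathcal M_t$ be spaces of one-column weight sequences $(k_1,\dots,k_t)$, of dimension at most $m$. Suppose that deleting the last entry maps $\mathcal M_t$ into $\mathcal M_{t-1}$. Choosing bases then gives a memory of order $m$. A path on $[0,t]$ is *readable* if every column of its weight sequence lies in $\mathcal M_t$. Its estimator is then a linear function of $\xi_t$.

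Conversely, fix a memory of order $m$ and a time $\tau$. The weights that linear functions of $\xi_t$, $t\ge\tau$, put on $y_1,\dots,y_\tau$ all lie in one space of dimension at most $m$.

## 4 Robust Filtering with Fixed Memory

An *additive cost* is a function $c(z)=c_0(p_0)+\sum_{t\ge1}c_t(p_t,k_t)$, where each $c_t$ is a seminorm and, for $t\geq 1$, dominates a positive multiple of $\|k_t\|$. It is *invariant* if each term is unchanged when the path is multiplied by an orthogonal matrix. The cost $\Gamma$ is additive and invariant.

Let $N_t(p)$ be the least cost of a path on $[0,t]$ with head $p$.

**Proposition 1** *For every additive cost and $\varepsilon\in(0,1]$ there is a memory of order $O(\varepsilon^{-\bar\kappa}\log^{\bar\kappa+1}(2/\varepsilon))$ such that, for all $t$, every $p$ is the head of a readable path of cost at most $(1+\varepsilon)N_t(p)$. Here $\bar\kappa=(rh-1)/2$ in general, and $\bar\kappa=\kappa$ for an invariant cost.*

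The difficulty is that compressing the memory at every step loses accuracy at every step. We will cross long intervals by a linear family of nearly free paths, which needs no compression. As the intervals shrink, the dimension of this family increases, and this can happen only $rh$ times.

We may assume that every $N_t$ is a norm. Otherwise, add $\zeta\|p_t\|_F$ to each $c_t$ and let $\zeta\to0$ along a sequence for which the spaces $\mathcal M_t$ converge. The weights of the near-optimal paths stay bounded, so the conclusion passes to the limit.

Write $|z|_t=N_t(p_t)$ and $c_{a,b}(z)=\sum_{a<t\le b}c_t(p_t,k_t)$. Every path satisfies
$$|z|_b\le c_{a,b}(z)+|z|_a,\tag{3}$$
with equality along optimal paths. Set
$$n=rh,\qquad \rho=\frac{\varepsilon}{18(n+1)},\qquad \gamma=\frac{1+\rho}{1-\rho},\qquad K=\lceil10/\rho^2\rceil .$$
Let $B$ be the least integer with $2^B\ge\max\{K,\,1+2n(3/\rho)^n\log(6/\rho)\}$, and put $\delta=\rho/B$. Note that $B=O(\log(2/\varepsilon))$.

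### 4.1 Tables

Let $\mathcal U$ be the orthogonal group of $\mathbb R^h$ if the cost is invariant, and $\{\pm I\}$ otherwise.

**Lemma 1** *There is $\nu=O(\delta^{-\bar\kappa})$, with $\nu\ge hn$, for which the following holds. The unit ball of each $N_t$ contains at most $\nu/h$* test points *$p^i$ such that $\operatorname{conv}\{p^iU:U\in\mathcal U\}$ contains $1-\delta$ times this ball.*

The proof is in Appendix A.

A *table* at time $t$ is a space $\mathcal T_t$ of one-column paths on $[0,t]$, of dimension at most $\nu$. A path is *in* the table if its columns are. The table has *accuracy* $\beta\ge1$ if every $p$ is the head of a path in it of cost at most $\beta N_t(p)$. We use two operations.

- *Spanning.* Choose for each test point a path with that head and cost at most $\beta$. By Lemma 1, the columns of these paths span a table of accuracy $\beta/(1-\delta)$.
- *Routing.* Given a table $\mathcal T_s$ of accuracy $\beta$ and a head $p$ at time $t\ge s$, follow an optimal path back to time $s$ and continue in $\mathcal T_s$. The cost is at most $\beta N_t(p)$.

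**Definition 2** *A set $\Theta$ of times with least element $a$ has* loss $\beta$ *and* width $w$ *if every table $\mathcal T_a$, of any accuracy $\beta_0$, extends to tables $\mathcal T_t$, $t\in\Theta$, of accuracy $\beta\beta_0$ such that:*

1. *truncation to $[0,a]$ maps each $\mathcal T_t$ into $\mathcal T_a$;*
2. *for each $\tau>a$, the truncations to $[0,\tau]$ of all $\mathcal T_t$ with $t\ge\tau$ span a space of dimension at most $w$.*

A single time has loss $1$ and width $0$.

**Lemma 2** *Let $\{t_0<\dots<t_J\}$ have loss $\beta$ and width $w$. For each $i$, let $\Theta_i$ have least element $t_i$, lie before $t_{i+1}$ if $i<J$, and have loss $\beta'$ and width $w'$. Then $\bigcup_i\Theta_i$ has loss $\beta\beta'$ and width $w+w'$.*

*Proof* Construct the tables at the times $t_i$ and extend each of them to $\Theta_i$. Given $\tau$, let $i$ be the last index with $t_i<\tau$. The set $\Theta_i$ contributes at most $w'$ dimensions. Tables of a later set $\Theta_j$ truncate into $\mathcal T_{t_j}$, so together they contribute at most $w$. □

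**Lemma 3** *Any set of at most $2^B$ times has loss $1/(1-\rho)$ and width $B\nu$.*

*Proof* Number the times $t_0<t_1<\cdots$. Let $i^-$ be $i$ with its lowest nonzero binary digit erased. Construct $\mathcal T_{t_i}$ by routing the test points through $\mathcal T_{t_{i^-}}$ and spanning. The loss is at most $(1-\delta)^{-B}\le1/(1-\rho)$.

At time $\tau$, every relevant table truncates into a table whose index satisfies $t_{i^-}<\tau\le t_i$. There is at most one such index for each position of the lowest nonzero digit. □

### 4.2 Persistent Paths

**Definition 3** *A linear space $L$ of paths on $[a,b]$ is* persistent *if every nonzero $\ell\in L$ satisfies*
$$|\ell|_b>0,\qquad c_{a,b}(\ell)\le\rho|\ell|_b,\qquad |\ell|_a\le(5/\rho)|\ell|_b .$$

The head determines $\ell$, so $\dim L\le n$.

**Lemma 4** *If $L$ is persistent on $[a,b]$, then $[a,b]$ splits into at most $2^B$ consecutive* segments. *On each segment $[a',b']$, for all $\tau\in[a',b']$ and all nonzero $\ell\in L$,*
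$$|\ell|_\tau>0,\qquad c_{a',b'}(\ell)\le2\rho|\ell|_\tau,\qquad c_{a',\tau}(\ell)+|\ell|_{a'}\le\gamma|\ell|_\tau.\tag{4}$$

*Proof* Let $d=\dim L$. Define norms on $L$ by $\|\ell\|_\tau=c_{\tau,b}(\ell)+|\ell|_\tau$. By (3) they are nonincreasing in $\tau$. Persistence gives
$$\|\ell\|_a\le(6/\rho)\|\ell\|_b,\qquad c_{a,b}(\ell)\le\rho\|\ell\|_\tau,\qquad |\ell|_\tau\ge(1-\rho)\|\ell\|_\tau .$$
If the current segment starts at $a'$, start the next one at the first $\tau$ for which some $\ell$ has $\|\ell\|_{a'}>(1+\rho)\|\ell\|_\tau$. Then (4) holds on each segment.

At such a time $\tau$, the new unit ball contains the old ball $\mathcal B$ and a point $\ell$ of old norm greater than $1+\rho$. It therefore contains $(1-\rho/3)\ell+(\rho/3)\mathcal B$, which is disjoint from $\mathcal B$. So the volume grows by a factor of at least $1+(\rho/3)^d$. The total growth is at most $(6/\rho)^d$. Hence there are at most $2d(3/\rho)^d\log(6/\rho)$ new starts. □

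Fix a segment $[a',b']$, and let $d=\dim L$. Put $s_0=a'$. Let $s_{j+1}$ be the first time in $(s_j,b']$ such that $[s_j,s_{j+1}]$ carries no persistent space of dimension $d+1$. Stop when there is no such time.

The times $s_j$ split the segment into *blocks* $[s_j,s_{j+1}-1]$, the last of which ends at $b'$. By construction, **each block is a single time or carries a persistent space of dimension $d+1$**.

The next lemma is the main step, because the number of blocks is unbounded.

**Lemma 5** *The set $\{s_0,s_K,s_{2K},\dots\}$ has loss $1+6\rho$ and width $3\nu$.*

*Proof* Write $e_i=s_{iK}$. Let $z$ be an optimal path whose head is a test point at time $e_i$, where $i\ge1$. Its cost and all the values $|z|_\tau$ are at most $1$.

*Step 1: there are $s\in(e_{i-1},e_i]$ and $\ell\in L$ with $|z-\ell|_s\le\rho$.*

By (3) and (4), $|\ell|_{s'}\le2|\ell|_s$ whenever $s'\le s$ lie in the segment. Take an Auerbach basis $\ell^1,\dots,\ell^d$ of $L$ for the norm $|\cdot|_{a'}$. Thus $|\ell^j|_{a'}=1$, and the coordinates of any $\ell$ are bounded by $|\ell|_{a'}$.

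The paths $z,\ell^1,\dots,\ell^d$ together spend at most $1+2\rho d\le2$ on $[e_{i-1},e_i]$. On one of the $K$ intervals $[s',s]=[s_j,s_{j+1}]$ in this range they spend at most $2/K$. Consequently,
$$c_{s',s}(z)\le 2/K,\qquad c_{s',s}(\ell)\le4|\ell|_s/K\quad(\ell\in L).$$

Suppose that every path $w=z-\ell$ has $|w|_s>\rho$. Then $|\ell|_s\le|w|_s+1\le2|w|_s/\rho$, and so
$$c_{s',s}(w)\le\frac{2+4|\ell|_s}{K}\le\frac{10|w|_s}{\rho K}\le\rho|w|_s,\qquad 
|w|_{s'}\le1+2|\ell|_s\le\frac5\rho|w|_s .$$
The elements of $L$ also satisfy the inequalities of Definition 3 on $[s',s]$. Hence $L$ and $z$ span a persistent space of dimension $d+1$ there. This contradicts the choice of $s_{j+1}$.

*Step 2: construction of the tables.*

Let $\mathcal T_{a'}$ have accuracy $\beta_0$. Let $\mathcal S$ be the space of one-column paths on $[0,b']$ that lie in $\mathcal T_{a'}$ up to time $a'$, and in the span of the columns of $L$ afterwards. Then $\dim\mathcal S\le\nu+hd\le2\nu$. By (4), the value of any $\ell\in L$ at time $s$ is the head of a truncated path in $\mathcal S$ of cost at most $\beta_0\gamma|\ell|_s$.

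Put $\beta_1=(1+6\rho)\beta_0$, and assume inductively that $\mathcal T_{e_{i-1}}$ has accuracy $\beta_1$. For each test point, follow $z$ back to the time $s$ of Step 1. Continue with the sum of two paths: the path in $\mathcal S$ for $\ell$, and the route of the value of $z-\ell$ through $\mathcal T_{e_{i-1}}$. The cost is at most
$$c_{s,e_i}(z)+\beta_0\gamma(|z|_s+\rho)+\beta_1\rho\le\beta_0\gamma(1+\rho)+\beta_1\rho\le(1-\rho)\beta_1 .$$
The last inequality is $\gamma(1+\rho)\le(1+6\rho)(1-2\rho)$, which holds for $\rho\le1/17$. Spanning gives a table $\mathcal T_{e_i}$ of accuracy $\beta_1$.

The truncation of this table to $e_{i-1}$ lies in the sum of $\mathcal T_{e_{i-1}}$ and the truncation of $\mathcal S$. By induction, all the tables truncate into $\mathcal T_{a'}$. Likewise, at a time $\tau\in(e_{i-1},e_i]$, all the relevant truncations are spanned by those of $\mathcal T_{e_i}$ and $\mathcal S$. □

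*Proof of Proposition 1* We prove the following claim by downward induction on $d=n+1,\dots,0$. If an interval is a single time or carries a persistent space of dimension $d$, then the set of all its times has loss $e^{9\rho(n+1-d)}$ and width $(n+1-d)(2B+3)\nu$.

For $d=n+1$ only single times occur. For $d\le n$, use Lemma 2 to combine four levels:

1. the starts of the segments, by Lemmas 3 and 4;
2. the times $s_{iK}$ within each segment, by Lemma 5;
3. each group of at most $K$ block starts $s_{iK},\dots,s_{iK+K-1}$, by Lemma 3;
4. all the times within each block, by the induction hypothesis.

The first three levels have total loss $(1+6\rho)/(1-\rho)^2\le e^{9\rho}$ and total width $(2B+3)\nu$. This proves the claim.

Apply it with $d=0$ to $[0,T]$, starting from the table $\mathbb R^r$ of accuracy $1$. The resulting accuracy is $e^{\varepsilon/2}\le1+\varepsilon$. Let $\mathcal M_\tau$ be spanned by the weights of the truncations to $[0,\tau]$ of all tables at times $t\ge\tau$. These spaces define a memory of order $(n+1)(2B+3)\nu=O(B(B/\rho)^{\bar\kappa})$, as required. □

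### 4.3 The Two Performance Measures

*Proof of the upper bound in Theorem 1* Apply Proposition 1 to $\Gamma$, and fix $t$ and $C$. For $W\succeq0$ with trace $1$, put
$$f(z,W)=\Gamma(zW^{1/2})=\sum_i\big(\operatorname{Tr}E_i'WE_i\big)^{1/2}.$$
This function is convex in $z$ and concave in $W$.

If $W\succ0$, some readable path with head $C'W^{1/2}$ has cost at most $(1+\varepsilon)N_t(C'W^{1/2})$. By (2), this is at most $(1+\varepsilon)\psi^*_{SDP}$. Multiplying the path by $W^{-1/2}$ shows that
$$\inf_z f(z,W)\le(1+\varepsilon)\psi^*_{SDP},$$
where $z$ ranges over readable paths with head $C'$.

The bound extends to singular $W$, because $f(z,(1-s)W+sI/h)\ge\sqrt{1-s}\,f(z,W)$. The minimax theorem [19] and (2) complete the proof. The infimum is attained, since $\psi_{SDP}$ is coercive in the weights. □

For the exact error, the matrix $W$ is replaced by a measure. Recall that a *zonotope* is a finite sum of centered segments, and a *zonoid* is a limit of zonotopes. We use the following result.

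> Every zonoid in the unit ball of $\mathbb R^h$ is within Hausdorff distance $\eta$ of a sum of $O(\eta^{-\alpha})$ segments.

It is due to Matoušek [12] for $h\ge5$ and to Siegel [17] for $h=3,4$. For $h=2$ it is the usual approximation by symmetric polygons [5].

*Proof of the upper bound in Theorem 2* For a probability measure $\mu$ on the unit sphere, let
$$\Gamma^\mu(z)=\int\Gamma(zu)\,d\mu(u),\qquad \varphi_\mu(v)=\int|u'v|\,d\mu(u).$$
Then $\psi=\max_\mu\Gamma^\mu$, and $\varphi_\mu$ is the support function of a zonoid in the unit ball.

Put $\eta=\varepsilon/(9h)$. Apply the quoted result and round the segments to a fine grid. This shows that the functions $\varphi_\mu$ have an $\eta$-net, in the uniform norm on the sphere, of size $\exp(O(\eta^{-\alpha}\log(1/\eta)))$. We may take the net to consist of functions $\varphi_{\tilde\mu}$.

Let $\Gamma^0(z)$ be the sum of $\Gamma$ over the $h$ columns of $z$, so that $\Gamma^0\le h\psi$. For a standard Gaussian vector $g$,
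$$\int\|E_i'u\|\,d\mu(u)=\sqrt{\pi/2}\;\mathbb E\,\varphi_\mu(E_ig).$$
Hence every $\mu$ has a net element $\tilde\mu$ with $|\Gamma^\mu-\Gamma^{\tilde\mu}|\le2\eta\Gamma^0$. The additive cost $c=\Gamma^{\tilde\mu}+2\eta\Gamma^0$ then satisfies
$$\Gamma^\mu\le c\le(1+4\eta h)\psi.$$

Apply Proposition 1, with tolerance $\eta$, to each of these costs, and run the resulting memories in parallel. For every $\mu$, some readable path with head $C'$ has
$$\Gamma^\mu\le(1+\eta)(1+4\eta h)\psi^*\le(1+\varepsilon)\psi^*.$$
The minimax theorem gives a single readable path that satisfies this for all $\mu$. □

## 5 Lower Bounds on the Memory

Both bounds come from systems with many informative outputs, each of which is indispensable for one later estimate.

### 5.1 The Semi-Definite Bound

*Proof of the lower bound in Theorem 1* Let $\varepsilon\le1/16$. The positive semidefinite $r\times r$ matrices of rank $h$ and Frobenius norm $1$ form a smooth manifold of dimension $2\kappa$. It contains $N=\Omega(\varepsilon^{-\kappa})$ matrices $Q_i$ at mutual distances at least $4\sqrt\varepsilon$. Write $Q_i=D_i'D_i$ with $D_i\in\mathbb R^{h\times r}$. For $s\ne i$,
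$$\|D_sD_i'\|_F=(\operatorname{Tr}Q_sQ_i)^{1/2}\le1-4\varepsilon .$$

Take a constant state with $\|x\|\le R=\sqrt{2h}$, and outputs $y_s=D_sx+v_s$ for $s\le N$. Using $y_i$ alone shows that the target $D_ix$ has $\psi^*_{SDP}\le1$.

Consider a path for this target with $\psi_{SDP}\le1+\varepsilon$. It satisfies $D_i'=p_0+\sum_sD_s'k_s$. Put
$$Y=D_iD_i',\qquad b=\|k_iY\|_F,\qquad \sigma=R\|p_0Y\|_F+\sum_{s\ne i}\|k_sY\|_F .$$
Since $\|Y\|_F=1$, formula (2) gives $b+\sigma\le1+\varepsilon$.

Multiply the path identity by $Y$ and take its Frobenius inner product with $D_i'$. Since $\|D_i\|_F/R\le1/\sqrt2\le1-4\varepsilon$, we obtain $1\le b+(1-4\varepsilon)\sigma$. Therefore $\sigma\le1/4$ and $b\ge3/4$.

By diagonal dominance, the $N$ sequences $(k_sY)_s$ obtained for $i=1,\dots,N$ are linearly independent. Their columns lie in a space of dimension at most $m$, so $hm\ge N$.

If $h=r$, append $N$ steps with $G_t=0$ and $H_t=0$, and with transition matrices $D_1,D_2D_1^{-1},\dots,D_ND_{N-1}^{-1}$. The successive states are $D_ix$, so the target $C=I$ suffices. Weights on the appended outputs can only increase $\psi_{SDP}$. □

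The same example limits the rolling window filters of [16], which have the form
$$\hat x_t=F_t\hat x_{t-1}+\sum_{j=0}^{S-1}K_{t,j}\,(y_{t-j}-H_{t-j}F_{t-j}\hat x_{t-j-1}).\tag{5}$$

**Corollary 1** *For $r\ge2$ there is $\varepsilon_0>0$, depending only on $r$, with the following property. For every $S$ there is a system on which each filter (5) has $\psi_{SDP}>(1+\varepsilon_0)\psi^*_{SDP}$ at some time.*

*Proof* Take $h=r$ above, and choose $\varepsilon_0$ so that $N>r^2$. After time $N$, insert $S$ steps with $F_t=I$, $G_t=0$ and $H_t=0$. Later estimates depend on $y_1,\dots,y_N$ only through $\hat x_{N+S}\in\mathbb R^r$. The preceding argument then applies with $m=r$. □

### 5.2 The Exact Worst Case

The SDP bound sees a noise set only through finitely many parameters at a time. The exact error sees its whole shape, and accumulated process noise can take the shape of any zonotope. We exploit this with a large family of nearly round zonoids.

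Let $\sigma$ now denote the uniform probability measure on the unit sphere of $\mathbb R^h$. Let
$$(\mathcal Cf)(v)=\text{const}\cdot\int|u'v|f(u)\,d\sigma(u)$$
be the cosine transform, normalized so that $\mathcal C1=\|\cdot\|$. If $f\ge0$, then $\mathcal Cf$ is the support function of a zonoid.

**Lemma 6** *Let $h\ge2$, let $D\ge4$ be an integer, and put $\lambda=D^{-(h+2)/2}$. There are $\theta\asymp(\log D)^{-1/2}$ with $\theta\le1/2$, and even polynomials $f_1,\dots,f_N$ of mean zero on the sphere, with $N\ge\frac12\exp(\Omega(D^{h-1}))$, such that $|\theta f_j|\le1/2$ and*
$$\int f_i\,\mathcal Cf_i\,d\sigma=\lambda,\qquad \int f_i\,\mathcal Cf_j\,d\sigma\le\frac\lambda2\quad(i\ne j),\qquad \int\|\nabla\mathcal Cf_j\|\,d\sigma=O(\lambda D).$$

The proof is in Appendix B. For a small constant $\omega\in(0,1]$, depending only on $h$, define
$$\varphi_j=\mathcal C(1+\omega\theta f_j),\qquad w_j=\mathcal C(1-\omega\theta f_j),\qquad \mu_i=(1-\theta f_i)\sigma,\qquad g=\omega\theta^2\lambda/2 .$$
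The functions $\varphi_j$ and $w_j$ are support functions of zonoids, and $\varphi_j+w_j=2\|\cdot\|$. Each $\mu_i$ is a probability measure with density between $1/2$ and $3/2$.

**Lemma 7** *If $\omega$ is small enough, then for every $i$ and all $h\times h$ matrices $k_0,\dots,k_N$ with sum $I$,*
$$\max_{\|u\|=1}\Big[2\|k_0u\|+\sum_{j=1}^N\varphi_j(k_ju)+w_i(u)\Big]\ \ge\ 2+\frac g4\sum_{0\le j\le N,\ j\ne i}\|k_j\| .$$

*Proof* Fix $i$. For a matrix $M$ put
$$\Phi_j(M)=\int\varphi_j(Mu)\,d\mu_i,\qquad \Lambda_j(M)=\int\nabla\varphi_j(u)'Mu\,d\mu_i,$$
$$\Delta(M)=\int(\|Mu\|-u'Mu)\,d\sigma\ \ge 0 .$$
The function $\varphi_j-\frac12\|\cdot\|$ is convex and positively homogeneous. Its gradient inequality gives
$$\Phi_j(M)\ge\Lambda_j(M)+\Delta(M)/4,\qquad \Lambda_j(I)=\Phi_j(I).\tag{6}$$
By Lemma 6, for $j\ne i$,
$$\Phi_j(I)-\Phi_i(I)\ge g,\qquad |\Lambda_j(M)-\Lambda_i(M)|\le\eta\|M\|,\qquad \eta=O(\omega\theta\lambda D).$$
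Since $\lambda D^2\le1$, we have $\eta^2=O(\omega)\,g$. Both $\eta$ and $g$ are $O(\omega)$.

We claim that
$$\Phi_j(M)\ge\Lambda_i(M)+\tfrac g4\|M\|\qquad(j\ne i).\tag{7}$$
By homogeneity, let $\|M\|=1$. Write $M=sI+A$ with $\operatorname{Tr}A=0$. Then
$$\|Mu\|-u'Mu\ge\tfrac12\big(\|Au\|^2-(u'Au)^2\big).$$
The integral of the right side is a positive definite quadratic form on traceless matrices, because it vanishes only if every $u$ is an eigenvector of $A$. Thus $\Delta(M)\ge c_1\|A\|^2$ for a constant $c_1\in(0,1/h]$. If $s\le0$, we also have $\Delta(M)\ge\int\|Mu\|\,d\sigma\ge1/h\ge c_1$.

If $s>0$ and $\|A\|\le1/2$, then $s\ge1/2$, and (6) gives
$$\Phi_j(M)-\Lambda_i(M)\ge\frac g2-\eta\|A\|+\frac{c_1}4\|A\|^2\ge\frac g2-\frac{\eta^2}{c_1}.$$
In all other cases $\Delta(M)\ge c_1/4$, so the difference is at least $c_1/16-\eta$. For small $\omega$ both bounds are at least $g/4$. This proves (7).

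Next, $\Lambda_i(M)\le\Phi_i(M)\le\frac32\int\|Mu\|\,d\mu_i$ and $\int\|Mu\|\,d\mu_i\ge\|M\|/(2h)$. For small $\omega$ it follows that
$$2\int\|Mu\|\,d\mu_i\ge\Lambda_i(M)+\tfrac g4\|M\| .\tag{8}$$

Now integrate the bracket in the lemma against $\mu_i$. Apply (8) to $k_0$, (6) to $k_i$, and (7) to the other terms. The linear terms add up to $\Lambda_i(I)=\Phi_i(I)$. Finally, $\Phi_i(I)+\int w_i\,d\mu_i=2$. □

*Proof of the lower bound in Theorem 2* For small $\varepsilon$, choose the largest $D$ with $g\ge160\varepsilon$. Then $D\asymp(\varepsilon\log(1/\varepsilon))^{-2/(h+2)}$, so
$$\log N=\Omega\big((\varepsilon\log(1/\varepsilon))^{-\alpha}\big).$$
Choose zonotopes $Z_j$ and $W_j$ whose support functions lie between $\varphi_j$ and $(1+\varepsilon)\varphi_j$, and between $w_j$ and $(1+\varepsilon)w_j$, respectively.

The state consists of $x\in\mathbb R^h$ and $\zeta\in\mathbb R^h$. Any further coordinates are set to zero at the first step. The initial state lies in the ball of radius $2$, and $x$ remains constant. To *load* a zonotope, reset $\zeta$ to zero and then add one of its segments per step as process noise. The vector $\zeta$ then ranges over that zonotope, independently of all earlier noise.

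The system runs in two phases, and $H_t=0$ except where stated.

1. For $j=1,\dots,N$, load $Z_j$ and observe $y^j=x+\zeta+\varepsilon v$.
2. For $i=1,\dots,N$, load $W_i$. At the end of each load, the target is $x+\zeta$.

For the $i$th target, the estimator $y^i$ has error at most $2+3\varepsilon$. An $\varepsilon$-accurate memory therefore provides an estimator with $\psi\le2+10\varepsilon$.

Let $k_j^{(i)}$ be its weight on $y^j$, and put $k_0^{(i)}=I-\sum_{j\ge1}k_j^{(i)}$. By (2), its error is at least the maximum in Lemma 7. Hence
$$\sum_{0\le j\le N,\ j\ne i}\|k_j^{(i)}\|\le\frac{40\varepsilon}g\le\frac14,\qquad\text{and so}\qquad\|k_i^{(i)}-I\|\le\frac14 .$$
The block matrix $(k_j^{(i)})_{j,i=1}^N$ is therefore strictly diagonally dominant and has rank $hN$. Its columns lie in the space of weights determined by the memory at the end of the first phase. Thus $m\ge hN$.

For the target $C=I$, follow each load of the second phase by the invertible map $(x,\zeta)\mapsto(x+\zeta,\varepsilon\zeta/3)$, and undo it at the next step. Estimating the second component by zero adds at most $\varepsilon$ to the error. So the optimum is at most $2+4\varepsilon$, and an $\varepsilon$-accurate estimator still has $\psi\le2+10\varepsilon$. The argument above applies to its first component. □

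## 6 Summary

A linear filter of fixed order can come within any prescribed factor $1+\varepsilon$ of full recollection, on every time-varying system and over every horizon. For the SDP bound we determined the necessary order up to logarithmic factors. For the exact error, when $h\ge2$ and $r\ge2h$, we determined its logarithm up to such factors, and the order is superpolynomial in $1/\varepsilon$.

Several questions remain open. For the exact error of the whole state, our upper bound has the exponent $\alpha$ for $h=r$, while our lower bound has the one for $h=\lfloor r/2\rfloor$. The superpolynomial lower bound concerns linear filters on time-varying systems, and we do not know whether time-invariant systems admit one. Finally, the construction uses the system matrices over the entire horizon, and we have not analyzed the cost of this offline computation.

## Appendix A Proof of Lemma 1

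We add a symmetry to the argument of [5,9]. It suffices to treat the invariant case. The general case follows by viewing matrices as single columns of length $rh$.

Let $\mathcal B$ be the unit ball of $N_t$. Its John ellipsoid is unique, and hence invariant. An invariant quadratic form is $\|Ap\|_F^2$ for some matrix $A$. After the change of variables $p\mapsto Ap$, the set $\mathcal B$ contains the Frobenius unit ball and lies in $\sqrt n$ times that ball.

Let $\Sigma$ be the Frobenius sphere of radius $\sqrt n+1$. By the LQ factorization, each point of $\Sigma$ is a lower trapezoidal matrix times an orthogonal matrix. The lower trapezoidal points of $\Sigma$ form a sphere of dimension $2\kappa$. Choose a $\vartheta$-net $\{q^i\}$ of this sphere of size $O(\vartheta^{-2\kappa})$. Let $p^i$ be the nearest point of $\mathcal B$ to $q^i$.

Given a unit direction $e$, let $p\in\mathcal B$ maximize $\langle e,p\rangle$. Choose $s\ge1$ such that $q=p+se\in\Sigma$. Some $\tilde q=q^iU$ lies within $\vartheta$ of $q$. Its nearest point in $\mathcal B$ is $\tilde p=p^iU$, and $\|p-\tilde p\|_F\le\vartheta$. Since $\langle\tilde q-\tilde p,p-\tilde p\rangle\le0$,
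$$\langle e,p-\tilde p\rangle\le\langle q-p,p-\tilde p\rangle\le\langle(q-p)-(\tilde q-\tilde p),p-\tilde p\rangle\le2\vartheta^2 .$$
As $\langle e,p\rangle\ge1$, the choice $\vartheta=\sqrt{\delta/2}$ proves the lemma. □

## Appendix B Proof of Lemma 6

We use standard facts on spherical harmonics [10]. On harmonics of degree $l\equiv2\pmod4$, the transform $\mathcal C$ acts as multiplication by a positive number $\lambda_l\asymp l^{-(h+2)/2}$.

Let $P$ be the span of the harmonics of such degrees with $D\le l\le2D$. Its dimension is $d\asymp D^{h-1}$. The inner product
$$[f,f']=\lambda^{-1}\int f\,\mathcal Cf'\,d\sigma$$
is equivalent on $P$ to that of $L_2(\sigma)$, uniformly in $D$. The spherical Laplacian has eigenvalues $O(D^2)$ on $P$. Hence $[f,f]=1$ implies $\|\nabla\mathcal Cf\|_{L_2(\sigma)}=O(\lambda D)$.

Choose $f$ uniformly from the unit sphere of $[\cdot,\cdot]$. By the addition theorem, evaluation at any point $u$ is a functional of norm $O(\sqrt d)$. Therefore
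$$\Pr(|f(u)|>s)\le2e^{-\Omega(s^2)}.$$
By Bernstein's inequality, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a $1/(4D)$-net, and such a net has $O(D^{h-1})$ points. Thus $\|f\|_\infty\le1/(2\theta)$ with probability at least $1/2$, where $\theta$ is a small constant multiple of $(\log D)^{-1/2}$.

Among the functions with this property, choose a maximal family with $[f_i,f_j]\le1/2$ for $i\ne j$. The caps $\{f:[f,f_j]>1/2\}$ then cover a set of measure at least $1/2$. Each cap has measure at most $e^{-d/8}$, so $N\ge e^{d/8}/2$. □
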